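# THE PRICE OF A STALE PLANT MODEL: MINIMAX REGRET UNDER THE PHASE CONDITION FOR STATIC LINEAR PLANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Filtered-x adaptation tolerates a plant model whose phase is wrong by less than $90^\circ$. We determine what such an error costs. Our plant is an unknown, fixed, memoryless $n\times n$ matrix, with gain bounded above and below and phase within $\pm\varphi$, where $0<\varphi<\pi/2$. Write $N=\min(n,T)$ for horizon $T$.

For convex Lipschitz losses with gradient feedback, the minimax regret against norm-bounded filters is $\Theta(\sqrt T\,N^{\varphi/\pi})$. For error energy, with a constant (tonal) reference and disturbances of bounded average power, the best linear adaptation law has regret $\Theta(T^{2\varphi/\pi})$. The best deterministic law has regret $N^{2\varphi/\pi}$ up to one logarithmic factor. The optimal laws are built on a fractional integrator of order $1-2\varphi/\pi$. At a further polylogarithmic factor, cumulative harm relative to passive can be kept below any prescribed $\varepsilon>0$ on every path, without probes.

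Random probes remove the phase exponent. For a constant reference and amplitude-bounded disturbances fixed in advance, they give expected regret $O(\log^3T)$ in every dimension, whereas every deterministic law suffers $\Omega(N^{2\varphi/(\pi+2\varphi)})$.

## 1 INTRODUCTION

An active noise controller adapts through a factory estimate of its secondary path. The classical requirement on that estimate is the *phase condition*: its phase error must stay below $90^\circ$ (Morgan, 1980). The condition concerns convergence. It does not say how much attenuation a $30^\circ$ error must cost, or whether the controller can promise never to be worse than switching off.

Anonymous (2027) bring both questions into focus. Their supervisor, Evidence-Gated Adaptation (EGA), combines randomized real probes with virtual probes computed from a stale model. They report that virtual probes could not replace real ones, and they leave an a-priori bound on cumulative harm open. Behind these findings lies a quantitative problem. If a model is trusted only up to a phase error $\varphi$, what can any adaptation law guarantee, and what does random probing add?

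We study this problem for static linear plants. The phase error turns out to determine the *exponent* of the regret.

**Contributions.** *(1) The price of phase error.* With convex Lipschitz losses and gradient feedback, a phase error $\varphi$ multiplies the minimax regret by $\min(n,T)^{\varphi/\pi}$. This is tight up to constants in both $n$ and $T$, even for randomized laws (Thm. 1). *(2) Error energy.* For a constant reference and power-bounded disturbances, we find the optimal exponent for linear laws and for all deterministic laws (Thm. 2). *(3) An a-priori harm bound.* On these plants, a deterministic supervisor keeps raw excess energy below any $\varepsilon$ while competing with an arbitrary bounded proposer (Thm. 3). *(4) The value of random probes.* For a constant reference and amplitude-bounded disturbances fixed in advance, randomization reduces dimension-free regret from polynomial to polylogarithmic (Thm. 4).

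## 2 Related Work

**Adaptive filtering and ANC.** Boucher et al. (1991) analyze how plant-model errors affect filtered-x LMS (FxLMS). Worst-case energy bounds are known for LMS and FxLMS (Hassibi et al., 1996; Rupp & Sayed, 1998). Fractional integrators are a classical source of phase margin (Bode, 1945), and Luo et al. (2011) use their order as a tuning parameter in feedforward cancellation. We identify a minimax-optimal order and prove lower bounds for all laws.

**Learning with an unknown plant.** With a known plant, the two problems below have regret $\Theta(\sqrt T)$ and, for bounded disturbances, $\Theta(\log T)$ (Zinkevich, 2003; Takimoto & Warmuth, 2000). Self-tuning regulators attain logarithmic regret under stochastic noise in fixed dimension (Åström & Wittenmark, 1973; Guo, 1995). Under adversarial noise, Hazan et al. (2020) obtain $\tilde O(T^{2/3})$, and Simchowitz (2020) obtains $\tilde O(\sqrt T)$ for strongly convex costs. Those results allow plant dynamics, which ours do not, and their bounds grow polynomially with dimension. Boveiri & Mohajerin Esfahani (2026) reduce the dimension dependence for structured, for example sparse, parameters. To our knowledge, no earlier work gives minimax regret as a function of the phase error.

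**Tools.** Our constructions borrow several devices:

- Betting around the running mean of past actions comes from Cutkosky & Orabona (2018), and reward doubling from Streeter & McMahan (2012).
- Inverting a running plant estimate is the self-tuning idea. Random truncation as a debiasing device is described by Rhee & Glynn (2015).
- Our hard plant uses the weighted exponentials of Babenko (1948) and a matrix version of the accretive martingales of Coifman et al. (1989).
- Cutting time into about $n$ pieces was suggested by dimension bounds for matrix Carleson embeddings (Nazarov et al., 2002).

Feischl (2022) proves a related polynomial bound for nested Galerkin projections, without a sharp exponent. The correspondence between pathwise and martingale inequalities is developed by Rakhlin & Sridharan (2017).

## 3 Adaptation Under the Phase Condition

**Plant.** At step $t$ the controller sees a reference $x_t\in\mathbb R^L$ with $|x_t|\le1$, chooses $u_t\in\mathbb R^n$, and then observes
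$$e_t=d_t+Su_t. \tag{1}$$
Here $u_t$ is the anti-noise that the model predicts, and $S$ is the true path composed with the inverse of its model. Fix $\varphi\in(0,\pi/2)$ and $\kappa\in(0,\cos\varphi]$. The controller knows only that $S$ belongs to the set $\mathcal S_n$ of real matrices with
$$\|S\|\le1,\qquad \operatorname{Re}z^*Sz\ge\kappa|z|^2,\qquad|\arg z^*Sz|\le\varphi\quad\text{for all }0\ne z\in\mathbb C^n. \tag{2}$$
For one demodulated tone, $n=2$ and $S$ is a complex gain, so (2) is the phase condition with a margin. Larger $n$ models more microphones and loudspeakers.

Throughout, $n\ge2$, $T\ge4$, and
$$\beta=2\varphi/\pi,\qquad N=\min(n,T).$$
The positive constants $c,C$ depend only on $(\varphi,\kappa)$ and may change from line to line. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

**The energy problem.** Cumulative harm is $\mathrm{Harm}_t=\sum_{s\le t}(|e_s|^2-|d_s|^2)$. With a constant reference, the regret against the best fixed filter is
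$$\mathrm{Reg}_T=\sum_{t\le T}|e_t|^2-\min_w\sum_{t\le T}|d_t+Sw|^2=\mathrm{Harm}_T+\frac1T\Big|\sum_{t\le T}d_t\Big|^2. \tag{3}$$
A disturbance is *power-bounded* if $\sum_{s\le t}|d_s|^2\le t$ for all $t$. It is *amplitude-bounded* if $|d_t|\le1$ for all $t$. A law is *linear* if $u_t=\sum_{s<t}K_{ts}e_s$ for fixed matrices $K_{ts}$. With a constant reference, this includes FxLMS under every preset schedule of step size and leakage.

**The gradient problem.** The loss is $f_t(Su_t)$, where $f_t$ is convex and 1-Lipschitz. The only feedback is a subgradient $g_t\in\partial f_t(Su_t)$, as in a sign-error filter. Regret is measured against $\min_{|W|\le1}\sum_tf_t(SWx_t)$.

## 4 Fractional Adaptation

**Why an integrator fails.** On a tone with $S=e^{i\varphi}$, the update $u_{t+1}=u_t-\mu e_t$ has error transfer function $(\zeta-1)/(\zeta-1+\mu e^{i\varphi})$. At $\zeta=e^{-i\mu/\sin\varphi}$, its modulus tends to $1/\cos\varphi$ as $\mu\to0$. A slightly detuned disturbance is therefore amplified forever, however small the step. The integrator uses all $90^\circ$ of available phase and leaves none for the plant.

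**The fractional rule.** A *rule* maps past inputs $z_1,\dots,z_{t-1}\in\mathbb R^{n\times L}$ to an output $v_t\in\mathbb R^{n\times L}$. Put $\alpha=1-\beta$. The fractional rule with horizon $\tau$ is
$$v_t=-\sum_{k=1}^{t-1}a_kz_{t-k},\qquad \sum_{k\ge0}a_k\zeta^k=\big(1-(1-1/\tau)\zeta\big)^{-\alpha}. \tag{4}$$
Its kernel has phase at most $\alpha\pi/2=\pi/2-\varphi$.

**The ledger rule.** When the horizon exceeds the dimension, it pays to learn the plant as well. Algorithm 1 cuts each stage into at most $n$ pieces. A plant estimate handles correlation within a piece, and the fractional rule handles correlation between pieces. Set $c_0=\kappa\alpha/9$ and $C_1=2+128/\kappa^2$.

> **Algorithm 1** (ledger rule, horizon $\tau$)
>
> If $\tau\le n$, run (4). Otherwise set $B=4$ and run in stages. Each stage starts with $\rho=\sqrt{B/n}$, $A=I$ and an empty first piece. At each step:
>
> 1. Let $P_1,\dots,P_{j-1}$ be the input sums of the stage's closed pieces, and $P_j$ the sum so far of its open piece.
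> 2. Set $v^{\rm out}=-\sum_{k=1}^{j-1}a_kP_{j-k}$, with the $a_k$ for horizon $n$. Set $v^{\rm in}=-4A^{-1}P_j$. Output $(v^{\rm out}+v^{\rm in})/C_1$.
> 3. Receive $z$ and add it to $P_j$. Replace $A$ by the Frobenius projection of $A+16\rho^{-2}z(v^{\rm in})^\top$ onto $\mathcal S_n$.
> 4. Compute $Y=\sum_{i\le j}|P_i|^2+c_0n^{-\beta}|\sum_{i\le j}P_i|^2$. If $Y\ge B$, start a new stage with $B\leftarrow4Y$. Otherwise, if $|P_j|\ge\rho$, close the piece and open an empty one.

## 5 Theory

Proofs are in App. A. All deterministic upper bounds follow from one pathwise inequality.

**Proposition 1 (Ledger inequality).** *There is $C_0=C_0(\varphi,\kappa)$ with the following property. Let $\Gamma_\tau=C_0\min(n,\tau)^\beta$ and $Z_t=\sum_{s\le t}z_s$. For every input sequence, every $S\in\mathcal S_n$ and every $t\le\tau$, Algorithm 1 satisfies*
$$\sum_{s\le t}\langle z_s,Sv_s\rangle\le1+\sum_{s\le t}|z_s|^2-\frac1{\Gamma_\tau}\Big(|Z_t|^2+\frac1\tau\sum_{s\le t}|Z_s|^2\Big). \tag{5}$$
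*In every dimension, the linear rule (4) satisfies (5) with $C_0\tau^\beta$ in place of $\Gamma_\tau$.*

The left side involves the unknown plant. The right side involves only observed quantities.

**Theorem 1 (The price of phase error).** *In the gradient problem, for every $L\ge1$, a deterministic law has regret at most $C\sqrt T\,N^{\varphi/\pi}$ for all $S\in\mathcal S_n$. Every randomized law has expected regret at least $c\sqrt T\,N^{\varphi/\pi}$ for some $S\in\mathcal S_n$ and some linear losses fixed in advance.*

**Theorem 2 (Error energy).** *Consider the worst case of $\mathrm{Reg}_T$ over $S\in\mathcal S_n$ and power-bounded disturbances.*

*(a) Its infimum over linear laws lies between $cT^{2\varphi/\pi}$ and $CT^{2\varphi/\pi}$.*

*(b) Its infimum over deterministic laws lies between $cN^{2\varphi/\pi}$ and $CN^{2\varphi/\pi}\log(eT/N)$.*

**Remark (one tone).** With $n=2$ and a $45^\circ$ tolerance, every linear law pays order $\sqrt T$, while a nonlinear law pays $O(\log T)$. The advantage of nonlinearity disappears when $n\ge T$.

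### 5.1 A-priori harm

**Theorem 3 (Arbitrarily small harm).** *Given $T$ and $\varepsilon\in(0,1]$, each setting below admits a deterministic law with $\mathrm{Harm}_t\le\varepsilon$ for all $t\le T$ and all $S\in\mathcal S_n$.*

*(a) The references are arbitrary with $|x_t|\le 1$, and $\sum_{t\le T}|d_t|^2\le T$. The law also satisfies, for all $W\in\mathbb R^{n\times L}$,*
$$\sum_{t\le T}|e_t|^2\le\sum_{t\le T}|d_t+SWx_t|^2+\varepsilon+C|W|\sqrt T\,N^{\varphi/\pi}\log(T/\varepsilon).$$

*(b) The reference is constant and the disturbance is power-bounded. The law also satisfies $\mathrm{Reg}_T\le CN^{2\varphi/\pi}\log^3(T/\varepsilon)$.*

**Remark (supervising a proposer).** Part (a) is pathwise, so $x_t$ may be the drive suggested by any learned or adversarial process, provided $|x_t|\le1$. Take $W=I$. For fixed $n$, the supervisor is then never more than $\varepsilon$ worse than passive, and it ends within $O(\sqrt T\log(T/\varepsilon))$ of the proposals actually made. This answers the a-priori question of Anonymous (2027) for the plants (1)–(2). In an unstructured bandit, constant regret against one arm forces linear regret against another (Lattimore, 2015).

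### 5.2 What random probes buy

**Theorem 4 (Probes remove the exponent).** *Let $S\in\mathcal S_n$, let the reference be constant, and let the disturbance be amplitude-bounded and fixed in advance.*

*(a) One randomized law has $\mathbb E\,\mathrm{Reg}_T\le C\log^3T$ for all $T$, with $C$ independent of $n$.*

*(b) Every deterministic law has $\mathrm{Reg}_T\ge cN^{2\varphi/(\pi+2\varphi)}$ on some such instance.*

The law in (a) never estimates the matrix $S$. It uses probes to invert the plant on a few randomly sampled sums of past errors.

## 6 Limitations and Conclusion

The plant is linear, memoryless, unsaturated and constant in time. Repeated re-seats, broadband convolutive paths and polarity faults are outside the model, so the general harm problem of Anonymous (2027) is not settled here. The constants are not tuned for deployment, and we do not claim that the regret in Theorem 3(a) is optimal. For amplitude-bounded disturbances, we locate the deterministic exponent only between $\beta/(1+\beta)$ and $\beta$.

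Within this model, the phase condition has a quantitative form. The exponents in Theorems 1 and 2 grow linearly with the phase error, and in high dimension they approach linear regret as that error approaches $90^\circ$.

## A PROOFS

### A.1 Preliminaries and the fractional rule

The set $\mathcal S_n$ is convex and compact and contains $I$. Condition (2) is preserved by transposition, orthogonal conjugation and direct sums. It implies $|Su|\ge\kappa|u|$. From (1),
$$|e_t|^2-|d_t|^2=2\langle e_t,Su_t\rangle-|Su_t|^2. \tag{6}$$
A bar denotes a running mean, so $\bar y_t=t^{-1}\sum_{s\le t}y_s$ and $\bar y_0=0$. Integrals are over $\zeta=e^{i\omega}$, $|\omega|<\pi$, with measure $d\omega/2\pi$.

**Lemma 1.** *For $t\le\tau$ and $S\in\mathcal S_n$, rule (4) satisfies*
$$\sum_{s\le t}\langle z_s,Sv_s\rangle\le\sum_{s\le t}|z_s|^2-c_0\tau^{-\beta}\Big(|Z_t|^2+\frac1\tau\sum_{s\le t}|Z_s|^2\Big).$$

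*Proof.* Set the inputs after time $t$ to zero. Put $r=1-1/\tau$, $K(\zeta)=(1-r\zeta)^{-\alpha}$ and $\hat z(\zeta)=\sum_sz_s\zeta^s$. On the unit circle, let $\chi=|\arg(1-r\zeta)|<\pi/2$. Since $\varphi+\alpha\pi/2=\pi/2$, concavity of the sine gives
$$\cos(\varphi+\alpha\chi)=\sin\big(\alpha(\pi/2-\chi)\big)\ge\alpha\cos\chi\ge\frac{\alpha}{\tau|1-r\zeta|}.$$
The number $\operatorname{tr}(\hat z^*S\hat z)$ has argument within $\pm\varphi$ and modulus at least $\kappa|\hat z|^2$. Using $|1-r\zeta|\ge1/\tau$, we get
$$\operatorname{Re}\big[K\operatorname{tr}(\hat z^*S\hat z)\big]\ge\frac{\kappa\alpha|\hat z|^2}{\tau|1-r\zeta|^{2-\beta}}\ge\kappa\alpha\tau^{-1-\beta}\frac{|\hat z|^2}{|1-r\zeta|^2}.$$
Let $y_s=\sum_{j\le s}r^{s-j}z_j$. The sequence $z_s-v_s$ has transform $K\hat z$, so Parseval's identity yields
$$\sum_{s\le t}\langle z_s,S(z_s-v_s)\rangle\ge\kappa\alpha\tau^{-1-\beta}\sum_{s\ge1}|y_s|^2.$$
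Next, $Z_s=y_s+\tau^{-1}\sum_{j<s}y_j$. The triangle inequality in $\ell^2$ gives
$$9\sum_{s\ge1}|y_s|^2\ge\sum_{s\le2\tau}|Z_s|^2\ge\tau|Z_t|^2+\sum_{s\le t}|Z_s|^2.$$
Combine the last two displays with $\langle z_s,Sz_s\rangle\le|z_s|^2$. ∎

### A.2 Proof of Proposition 1

Take $C_0=64C_1/c_0$. Lemma 1 covers rule (4), so assume $\tau>n$. We analyze $v^{\rm out}+v^{\rm in}$ and divide by $C_1$ at the end.

*One stage.* Consider any initial part of a stage, with all sums restricted to it. It has at most $n$ pieces, because $n$ pieces of norm at least $\rho$ force $Y\ge B$. The output $v^{\rm out}$ is constant on each piece. Lemma 1, applied to the piece sums, gives
$$\sum_t\langle z_t,Sv_t^{\rm out}\rangle\le\sum_j|P_j|^2-c_0n^{-\beta}\Big|\sum_jP_j\Big|^2.$$

The estimates $A_t$ follow projected gradient ascent with step $\eta=16/\rho^2$. Projection is nonexpansive, so expanding $|A_{t+1}-S|^2$ and telescoping gives
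$$\sum_t\langle z_t,(S-A_t)v_t^{\rm in}\rangle\le\frac{|S-I|^2}{2\eta}+\frac\eta2\sum_t|z_t|^2|v^{\rm in}_t|^2\le\frac B8+\frac{128}{\kappa^2}\sum_t|z_t|^2.$$
Here we used $|S-I|^2\le4n$ and $|v_t^{\rm in}|\le4\rho/\kappa$. Expanding the square of each piece sum gives
$$\sum_t\langle z_t,A_tv_t^{\rm in}\rangle=2\sum_t|z_t|^2-2\sum_j|P_j|^2.$$
Adding the three displays,
$$\sum_t\langle z_t,S(v_t^{\rm out}+v_t^{\rm in})\rangle\le C_1\sum_t|z_t|^2+\frac B8-Y. \tag{7}$$

*All stages.* Let $B_1=4,B_2,\dots,B_m$ be the thresholds so far, where stage $m$ is unfinished and possibly empty. Stage $i<m$ ends with $Y=B_{i+1}/4\ge B_i$. The terms $B/8-Y$ in (7) therefore sum to at most
$$\sum_{i=1}^m\frac{B_i}8-\sum_{i=2}^m\frac{B_i}4\le1-\frac{B_m}8.$$
Throughout stage $i<m$ we have $Y\le B_{i+1}/4$, and throughout stage $m$ we have $Y\le B_m$. The thresholds grow by a factor of at least four, so
$$\max_{s\le t}|Z_s|\le\sqrt{n^\beta/c_0}\,\Big(\sqrt{B_m}+\frac12\sum_{i=2}^m\sqrt{B_i}\Big)\le2\sqrt{n^\beta B_m/c_0}.$$
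The bracket in (5) is at most $2\max_{s\le t}|Z_s|^2$. Hence $B_m/8$ is at least $c_0n^{-\beta}/64$ times that bracket. Dividing by $C_1$ proves (5). ∎

### A.3 A plant that hides a drift

The next lemma produces observations with a large sum, on which no causal bet has nonzero expected return.

**Lemma 2.** *For $m\ge1$ and $\tau\ge2$ there are a random $S\in\mathcal S_m$ and random $g_1,\dots,g_\tau\in\mathbb R^m$, taking finitely many values, such that $|g_t|\le1$,*
$$\mathbb E[S^\top g_t\mid g_1,\dots,g_{t-1}]=0,\qquad\mathbb P\Big(\Big|\sum_tg_t\Big|^2\ge c\,\tau\min(m,\tau)^\beta\Big)\ge\frac12.$$

*Proof.* We work in dimension $k=\min(m,\lfloor\tau/2\rfloor)$ and pad $S$ with an identity block.

*A triangular system.* Let $F(\zeta)=((1+\zeta)/(1-\zeta))^\beta$. Since $\beta<1$, this function belongs to the Hardy space $H^1$. Thus $\int F=1$ and $\int\zeta^jF=0$ for $j\ge1$. On the circle,
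$$F=|\cot(\omega/2)|^\beta e^{i\varphi\operatorname{sgn}\omega}.$$
Hence $w=\operatorname{Re}F=|F|\cos\varphi$ is an even probability density, and
$$\int\zeta^je^{i\varphi\operatorname{sgn}\omega}w=0\quad(j\ge1),\qquad\int\Big|\sum_{j=1}^k\zeta^j\Big|^2w\ge ck^{1+\beta}. \tag{8}$$
For the second claim, restrict to $|\omega|\le1/k$. There the sum has modulus at least $k/2$, and $w\ge ck^\beta$.

Give the real polynomials of degree below $k$ the inner product $\langle p,q\rangle=\int pq^*w$. Define an operator $M_0$ by
$$\langle M_0p,q\rangle=\int pq^*e^{i\varphi\operatorname{sgn}\omega}w.$$
Both forms are real, by the symmetry $\omega\mapsto-\omega$. Their extensions to complex polynomials show that $M_0$ satisfies (2).

The monomials $q_j=\zeta^{j-1}$ are unit vectors. Identify their Gram–Schmidt basis with the standard basis $b_1,\dots,b_k$ of $\mathbb R^k$. Then $q_j$ is supported on coordinates $\le j$. By (8), $M_0q_j$ is supported on coordinates $\ge j$, and $Q=\sum_jq_j$ has $|Q|^2\ge ck^{1+\beta}$.

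*Revealing signs slowly.* Let $h=\lfloor\sqrt{\tau/(2k)}\rfloor\ge1$. Run $k$ independent simple random walks, one after another. Each starts at $0$, takes steps $\pm1/h$, and stops on reaching $\sigma_j\in\{-1,1\}$. Let $\mathcal F_t$ be generated by the first $t$ steps overall. Put
$$D=\operatorname{diag}(\sigma),\quad M=DM_0D,\quad S=M^\top,\quad G_t=\mathbb E[M\mid\mathcal F_t]^{-1}\,\mathbb E[MDQ\mid\mathcal F_t].$$
The inverse has norm at most $1/\kappa$, because $\mathcal S_k$ is convex. By definition, $\mathbb E[MG_t\mid\mathcal F_t]=\mathbb E[MDQ\mid\mathcal F_t]$. The tower property gives
$$\mathbb E[M(G_t-G_{t-1})\mid\mathcal F_{t-1}]=0.$$
Also $G_0=0$, and $G_t=DQ$ once all walks have stopped.

*Size of the increments.* Suppose walk $j$ is at position $p$, so that $\sigma_j$ has conditional mean $p$. Then $\mathbb E[M\mid\mathcal F_t]=M(p)$ is affine in $p$. Its slope has norm at most one, since $\|M(\pm1)\|\le1$.

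For $i<j$, the vector $Dq_i$ is already known. For $i>j$, the vector $MDq_i=DM_0q_i$ has conditional mean zero. For $i=j$, its conditional mean is $p\langle M_0q_j,b_j\rangle b_j$. Therefore
$$G_t=\sum_{i<j}Dq_i+p\,\langle M_0q_j,b_j\rangle M(p)^{-1}b_j.$$
This expression is $2/\kappa^2$-Lipschitz in $p\in[-1,1]$. Thus $g_t=(h\kappa^2/2)(G_t-G_{t-1})$ has norm at most one.

The walks take $kh^2\le\tau/2$ steps in expectation, so they finish by time $\tau$ with probability at least $1/2$. In that event, $|\sum_tg_t|^2=h^2\kappa^4|Q|^2/4\ge c\tau k^\beta$. ∎

### A.4 Proof of Theorem 1

*Upper bound.* Feed $z_t=g_tx_t^\top$ to Algorithm 1 with horizon $T$, and play $u_t=\mu v_tx_t$. By convexity and (5), the regret against any $|W|\le1$ is at most
$$\sum_t\langle z_t,S(\mu v_t-W)\rangle\le\mu(1+T)-\frac{\mu|Z_T|^2}{\Gamma_T}+|Z_T|\le\mu(1+T)+\frac{\Gamma_T}{4\mu}.$$
Optimizing $\mu$ gives $\sqrt{(1+T)\Gamma_T}$.

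*Lower bound.* Draw $(S,g)$ from Lemma 2 with $(m,\tau)=(n,T)$. Use a constant unit reference and the losses $f_t(y)=\langle g_t,y\rangle$. The drive $u_t$ depends only on $g_1,\dots,g_{t-1}$ and independent coins, so its expected loss is zero. The best filter has loss $-|S^\top\sum_tg_t|\le-\kappa|\sum_tg_t|$. The expected regret is therefore at least $c\sqrt T\,N^{\beta/2}$, and some realization of $(S,g)$ attains this bound. ∎

### A.5 Upper bounds in Theorem 2

Fix an integer $t_*\ge2$ such that $13C_0\tau^{\beta-1}\le1/4$ for all $\tau\ge t_*$.

**Lemma 3.** *For every integer $t_0\ge t_*$ there is a deterministic law that plays zero through time $t_0$ and ignores the errors observed until then. For all $S\in\mathcal S_n$, power-bounded $d$ and $T\ge t_0$, it satisfies*
$$\mathrm{Reg}_T\le\frac{16}{t_0}\Big|\sum_{t\le t_0}d_t\Big|^2+C\sum_{k\ge0:\,2^kt_0<T}\Gamma_{2^kt_0}. \tag{9}$$
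*A linear law satisfies (9) with $C_0\tau^\beta$ in place of $\Gamma_\tau$.*

*Proof.* The case $T=t_0$ follows from (3), so let $T>t_0$. Put $\tau_k=2^kt_0$ and $\mu_k=13\Gamma_{\tau_k}/\tau_k\le1/4$. In the epoch $(\tau_k,2\tau_k]$, run a fresh copy of Algorithm 1 with horizon $\tau_k$ and inputs $e_t$. Play
$$u_t=\bar u_{t-1}+\frac t{t-1}\mu_kv_t.$$

Every sequence satisfies $\sum_{t\le T}|y_t-\bar y_T|^2=\sum_{t\le T}(1-1/t)|y_t-\bar y_{t-1}|^2$. Apply this identity to $e$ and to $d$. With $E_t=\sum_{s\le t}e_s$ and $b_t=S(u_t-\bar u_{t-1})$, we obtain
$$\mathrm{Reg}_T=\frac{|E_T|^2}T+\sum_{t=t_0+1}^T\Big(1-\frac1t\Big)\big(2\langle e_t-\bar e_{t-1},b_t\rangle-|b_t|^2\big).$$
Since $-2\langle\bar e_{t-1},b_t\rangle-|b_t|^2\le|\bar e_{t-1}|^2$,
$$\mathrm{Reg}_T\le2\sum_k\mu_k\sum_{t\in\text{epoch }k}\langle e_t,Sv_t\rangle+\frac{|E_T|^2}T+\sum_{t=t_0}^{T-1}\frac{|E_t|^2}{t^2}. \tag{10}$$
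Epochs are truncated at $T$. For $T_k=\min(T,2\tau_k)$, define
$$X_k=\frac{|E_{T_k}-E_{\tau_k}|^2}{\tau_k}+\sum_{\tau_k<t\le T_k}\frac{|E_t-E_{\tau_k}|^2}{\tau_k^2},\qquad A_k=\frac{|E_{\tau_k}|^2}{\tau_k}.$$
The last two terms of (10) total at most $\sum_k(4A_k+2X_k)$. For a completed epoch,
$$A_{k+1}\le\tfrac12(\sqrt{A_k}+\sqrt{X_k})^2\le\tfrac34A_k+\tfrac32X_k.$$
Hence $\sum_kA_k\le4A_0+6\sum_kX_k$, and those two terms total at most $16A_0+26\sum_kX_k$.

Let $V_k$ be the error energy in epoch $k$. By (5), that epoch contributes at most $2\mu_k(1+V_k)-26X_k$ to the first term of (10). Thus
$$\mathrm{Reg}_T\le16A_0+2\sum_k\mu_k(1+V_k).$$
Now $A_0\le t_0\le T$, $\mu_k\le1/4$, and $\sum_{t\le T}|e_t|^2\le T+\mathrm{Reg}_T$. Together these give $\sum_{t\le T}|e_t|^2\le35T$. The law does not depend on $T$, so $V_k\le70\tau_k$, and (9) follows. Using rule (4) in every epoch gives the linear law. ∎

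Take $t_0=t_*$. The first term of (9) is at most $16t_*$. The sum is geometric while $2^kt_0\le N$, and it has $O(\log(eT/N))$ further terms, each at most $C_0N^\beta$. For the linear law it is geometric throughout. For $T<t_*$, the regret is at most $t_*$. This proves both upper bounds.

### A.6 Lower bounds in Theorems 2 and 4

**Masking.** Put $\lambda=1/\kappa$. We build disturbances from two kinds of step.

- A *masked* step uses a vector $g_t$ with $|g_t|\le1$ and sets $d_t=g_t/2+(\lambda I-S)u_t$. The law observes $e_t=g_t/2+\lambda u_t$. Moreover $|d_t|\le1/2+2\lambda|u_t|$.
- A *silent* step sets $d_t=0$. We count it as using $g_t=0$.

By (6), a masked step causes harm at least $\langle S^\top g_t,u_t\rangle+|u_t|^2$, and a silent step at least $\kappa^2|u_t|^2$. With $U=\sum_{t\le T}|u_t|^2$, we also have $|\sum_td_t-\frac12\sum_tg_t|\le2\lambda\sqrt{TU}$. So (3) gives
$$\mathrm{Reg}_T\ge\sum_t\langle S^\top g_t,u_t\rangle+c\Big(U+\frac1T\Big|\sum_tg_t\Big|^2\Big). \tag{11}$$
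Against a deterministic law, each outcome of such a construction is a fixed pair $(S,d)$. It therefore suffices to bound the expected regret from below.

**Theorem 2(a).** Identify the first two coordinates with $\mathbb C$. Draw $\omega$ from the density $w$ of App. A.3, and an independent uniform phase $\chi$. Let $S^\top$ multiply by $e^{i\varphi\operatorname{sgn}\omega}$ on these coordinates and act as the identity elsewhere. Mask every step, with $g_t=e^{i(\omega t+\chi)}$ for $t>T/2$ and $g_t=0$ before.

For $s<t$, (8) gives $\mathbb E[(S^\top g_t)g_s^*]=0$, and the uniform phase gives $\mathbb E[(S^\top g_t)g_s]=0$. For a linear law, $u_t$ is a fixed real-linear function of $g_1,\dots,g_{t-1}$. The first term of (11) thus has mean zero. By the second part of (8),
$$\mathbb E\,\mathrm{Reg}_T\ge c(\mathbb EU+T^\beta)\ge cT^\beta(1+\mathbb EU/T).$$

The disturbance vanishes through time $T/2$ and has energy at most $T/2+8\lambda^2U$. It becomes power-bounded after division by $\sqrt{1+16\lambda^2U/T}$. If the law has worst-case regret $R$, homogeneity gives $\mathrm{Reg}_T\le R(1+16\lambda^2U/T)$. Taking expectations yields $R\ge cT^\beta$. ∎

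**Theorem 2(b).** Let $t_0=\lfloor N/2\rfloor$, and simulate the law for $t_0$ steps with $e_t=u_t$. Choose a subspace $H$ of dimension $n-t_0$ orthogonal to these drives. Place an instance of Lemma 2 on $H$, with horizon $T-t_0$, and let $S=I$ on $H^\perp$. The first $t_0$ steps are then silent.

Afterwards, mask with the vectors of Lemma 2 as long as $\sum_{t_0<s\le t}|u_s|^2\le t_0/(8\lambda^2)$. From the first violation on, use silent steps. The disturbance is power-bounded, because its energy through time $t>t_0$ is at most $(t-t_0)/2+t_0$.

While masking lasts, both $u_t$ and the decision to mask are functions of earlier $g_s$. The first term of (11) therefore has mean zero. On the event in Lemma 2, there are two cases. If masking stops, then $U\ge cN$. Otherwise $|\sum_tg_t|^2/T\ge cN^\beta$. In total, $\mathbb E\,\mathrm{Reg}_T\ge cN^\beta$. ∎

**Theorem 4(b).** With $S=I$ and $d_t$ equal to independent random signs times a unit vector, the expected regret is at least one. We may therefore assume that $N$ exceeds a constant.

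Put $P=\lceil N^{\beta/(1+\beta)}\rceil$. Draw $P$ independent instances of Lemma 2, each with dimension $\lfloor n/(2P)\rfloor$ and horizon $\lfloor T/P\rfloor$. Assign them consecutive time segments, and make any leftover steps silent. Call a step *loud* if $|u_t|>1/(4\lambda)$. The construction proceeds as follows.

1. At the start of segment $i$, embed its instance in a subspace $H_i$ orthogonal to the earlier subspaces and to all earlier loud drives.
2. Mask with that instance's vectors until the segment's first loud step.
3. Make loud steps silent. Mask the other remaining steps of the segment with $g_t=0$.
4. After $\lceil P/4\rceil$ loud steps in total, choose no more subspaces and make all steps silent.

The subspaces exist, since they use at most $n/2$ dimensions and avoid at most $\lceil P/4\rceil$ drives. Let $S$ act by the $i$-th instance on $H_i$ and as the identity elsewhere. Later choices never change $Su_t$ at an earlier loud step, so the construction is consistent. The disturbance is amplitude-bounded.

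Up to the first loud step of a segment, each drive depends only on earlier instances and on the earlier vectors of the current instance. The first term of (11) again has mean zero.

With probability at least $1/2$, at least $P/2$ instances satisfy the event in Lemma 2. Suppose this happens. If there are at least $P/4$ loud steps, then $U\ge cP$. Otherwise at least $P/4$ of those instances run uninterrupted, and orthogonality gives $|\sum_tg_t|^2/T\ge c(N/P)^\beta$. Both bounds are at least $cN^{\beta/(1+\beta)}$, and $\beta/(1+\beta)=2\varphi/(\pi+2\varphi)$. ∎

### A.7 Proof of Theorem 3

**One round.** A round has a scale $\tau$ and a budget $B\le4\tau$. It lasts at most $\tau$ steps and contains disturbance energy at most $\tau$. It runs a fresh copy of Algorithm 1, with horizon $\tau$ and inputs $z_t=e_tx_t^\top$, and plays $u_t=\mu v_tx_t$ with $\mu=B/(16\tau)\le1/4$.

On any initial part of the round, let $V$ be the error energy and $Z$ the input sum. By (5) and (6), $V\le\tau+(1+V)/2$, so $V\le2\tau+1$. Applying (5) again gives
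$$2\sum_t\langle e_t,Su_t\rangle\le\frac B2-\frac{B|Z|^2}{8\tau\Gamma_\tau}. \tag{12}$$

**Part (a).** Use scale $\tau=T$ and initial budget $\varepsilon$. When $|Z|^2\ge12T\Gamma_T$, end the round and double the budget. By (12), a completed round contributes at most $-B$. Hence the cumulative sum $2\sum_t\langle e_t,Su_t\rangle$ is at most $\varepsilon-B$ at the start of each round, and at most $\varepsilon$ at all times. By (6), this sum bounds the harm.

Harm is at least $-T$, so inductively $B\le T+\varepsilon\le2T$. This justifies each use of (12). It also shows that there are $O(\log(T/\varepsilon))$ rounds. In each round, including its last step, $|Z|\le\sqrt{12T\Gamma_T}+\sqrt{2T+1}$. The claim now follows from
$$\sum_t\big(|e_t|^2-|d_t+SWx_t|^2\big)\le2\sum_t\langle e_t,S(u_t-Wx_t)\rangle\le\varepsilon+2|W|\Big|\sum_te_tx_t^\top\Big|.$$

**Part (b).** Take $x_t=1$. Choose $R=CN^\beta\log(eT/N)$ large enough to dominate $t_*$, $\Gamma_T$, and the second term of (9) for every $t_0$. A warm-up first earns enough to pay for the law of Lemma 3.

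Play zero through time $t_1=\lceil R\rceil$, and set $B=\varepsilon$. Then run rounds of scale $\tau$ inside the epochs $(\tau/2,\tau]$, for $\tau=2t_1,4t_1,\dots$. By (6) and (12), the harm within a round is at most $B/2-J$, where
$$J=\frac{B|Z|^2}{8\tau\Gamma_\tau}+\kappa^2\sum_t|u_t|^2$$
is observable. As soon as $J\ge3B/2$, end the round and double $B$. If the epoch ends first, end the round and halve $B$. In both cases $\mathrm{Harm}\le\varepsilon-B$ between rounds, and $\mathrm{Harm}\le\varepsilon$ within them. Stop the warm-up when $B\ge R$.

There are at most $\log_2(2T)$ halvings, and hence $O(\log(T/\varepsilon))$ rounds. Before the last step of a round we have $J<3B/2$ and $B<R$. Since $\Gamma_\tau\le2R$, the round's disturbance sum $Z-S\sum u_t$ then has norm at most $C\sqrt{\tau R}$. The last step adds at most $\sqrt\tau$. The idle period contributes at most $\min(t,t_1)$. At every time $t$ of the warm-up, therefore,
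$$\frac1t\Big|\sum_{s\le t}d_s\Big|^2\le CR\log^2(T/\varepsilon). \tag{13}$$
If the warm-up lasts until $T$, then (3) and (13) prove the claim.

Otherwise it ends at a time $t_0$. Continue with the law of Lemma 3, acting as if all drives through $t_0$ had been zero. The plant is memoryless, so the total regret is that law's regret plus $\mathrm{Harm}_{t_0}$. By (9) and (13), it is at most $CR\log^2(T/\varepsilon)$.

To bound the later harm, replace $d_1,\dots,d_{t_0}$ by zeros. This preserves the power bound and changes none of that law's later errors. By (3) and (9), the harm accumulated after $t_0$ is always at most $R$. Since $\mathrm{Harm}_{t_0}\le\varepsilon-R$, the total never exceeds $\varepsilon$. ∎

### A.8 Proof of Theorem 4(a)

**Lemma 4 (Inversion by probes).** *Let $d$ be amplitude-bounded and fixed in advance. Given $D\in\mathbb R^n$ and $m>0$, there is a procedure that uses at most $Cm$ steps in expectation, each with $|e_t|\le2$. It returns $X$ with*
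$$\mathbb E[SX]=D,\qquad\mathbb E|SX-D|^2\le C|D|^2/m.$$
*These statements hold conditionally on everything before the procedure starts.*

*Proof.* To *probe* a vector $p\ne0$, draw a random sign $\xi$, play $\xi p/|p|$, and return $\xi|p|e_t=Sp+\xi|p|d_t$. This estimates $Sp$ without bias and with error at most $|p|$. For $p=0$, return zero without using a step.

Put $\gamma=\kappa/2$ and $q=\sqrt{1-\kappa^2/2}$. Starting from $p_0=D$, obtain $p_{i+1}$ by subtracting $\gamma$ times a probe of $p_i$ from $p_i$. Then $\mathbb Ep_i=(I-\gamma S)^iD$, and
$$\mathbb E|p_{i+1}|^2\le(1-2\gamma\kappa+2\gamma^2)\,\mathbb E|p_i|^2=q^2\,\mathbb E|p_i|^2.$$
Stop at an independent index $K$ with $\mathbb P(K\ge i)=q^i$, and form $Y=\gamma\sum_{i\le K}q^{-i}p_i$. The Neumann series gives $\mathbb EY=S^{-1}D$. Minkowski's inequality gives
$$(\mathbb E|Y|^2)^{1/2}\le\gamma\sum_{i\ge0}q^{i/2}|D|\le C|D|.$$
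One such run takes at most $q/(1-q)$ steps in expectation.

Perform $\mathcal N\sim\mathrm{Poisson}(m)$ runs, and let $X=m^{-1}\sum_{l\le\mathcal N}Y_l$. Then
$$SX-D=\frac1m\sum_{l\le\mathcal N}(SY_l-D)+\Big(\frac{\mathcal N}m-1\Big)D.$$
Given $\mathcal N$, the summands are martingale differences. The claims follow. ∎

**The law.** For $s\ge1$, let $2^{j(s)}$ be the largest power of two dividing $s$, and let $k(s)=\lfloor\log_2s\rfloor$. Put
$$I_s=(s-2^{j(s)},s],\qquad I_s^+=(s,s+2^{j(s)}].$$
The interval $I_s^+$ lies in *epoch* $k(s)$, where epoch $k$ is $(2^k,2^{k+1}]$. By the binary expansion of $t-1$, the intervals $I_s$ with $t\in I_s^+$ partition $[1,t-1]$. With $j=j(s)$, $k=k(s)$ and $\eta_k=1/(2(k+1))$, define
$$b_s(t)=\mathbf 1\{t\in I_s^+\}\Big(\frac1{t-1}+\frac{\eta_k(k-j)}{2^k}\Big)\le2^{1-k}.$$

Each step is either a probe or *live*. Write $(u'_t,e'_t,d'_t)$ for $(u_t,e_t,d_t)$ on live steps and for zero on probes. Thus $e'_t=d'_t+Su'_t$ always.

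After step $s$, append to a first-in-first-out queue a call to Lemma 4 with
$$D_s=\sum_{t\in I_s}e'_t,\qquad m_s=2^{j(s)/2-k(s)}|D_s|.$$
Call its output $X_s$, with $X_s=0$ if $D_s=0$. Calls that need no probes finish immediately. A step is used for probing whenever a call is unfinished. Otherwise it is live, and the law plays
$$u_t=\bar u'_{t-1}-\sum_{s<t}b_s(t)X_s.$$

**Estimation noise.** Fix $T$. For the analysis, let all calls $s<T$ run to completion, extending $d$ by zeros if necessary. Put
$$\nu_s=SX_s-D_s,\qquad \psi_t=-\sum_sb_s(t)\nu_s.$$
The target and starting time of call $s$ are determined by the coins of earlier calls. Hence the $\nu_s$ are martingale differences, and all second moments are finite by induction.

Let $\Pi$ be the number of probes through time $T$. Since $\sum_tb_s(t)^2\le4\cdot2^{j(s)-2k(s)}$, Lemma 4 gives
$$\mathbb E\psi_t=0,\qquad\mathbb E\Pi+\mathbb E\sum_{t\le T}|\psi_t|^2\le C\sum_{s<T}\mathbb Em_s. \tag{14}$$

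**Error on live steps.** For $t$ in epoch $k$ and $0\le\ell\le k$, let $H_{\ell,t}$ be the sum of $e'$ strictly before $t$ in the dyadic block of length $2^\ell$ containing $t$. Put $y_t=-\eta_k2^{-k}\sum_{\ell=0}^kH_{\ell,t}$, and $y_1=0$.

An interval $I_s$ with $t\in I_s^+$ contributes to $H_{\ell,t}$ exactly when $\ell>j(s)$. Therefore $\sum_sb_s(t)D_s=\bar e'_{t-1}-y_t$. On a live step this gives
$$e_t=r_t+\delta_t+\psi_t+y_t,\qquad r_t=d_t-\bar d_{t-1},\qquad\delta_t=\bar d_{t-1}-\bar d'_{t-1}.$$

The sequence $r_t$ is deterministic, with $|r_t|\le2$. By the running-mean identity in App. A.5,
$$\sum_{t\le T}|r_t|^2\le\sum_{t\le T}|d_t-\bar d_T|^2+4(1+\log T).$$
The sequence $\delta_t$ is the running mean of the disturbance restricted to probe steps. Hardy's inequality, $\sum_t|\bar z_t|^2\le4\sum_t|z_t|^2$, gives $\sum_t|\delta_t|^2\le4\Pi$. Since $r_t/t=\bar d_t-\bar d_{t-1}$, we have $|\sum_{t=s+1}^Tr_t/(t-1)|\le4$ for every $s\ge1$. Exchanging sums then gives $\sum_t\langle r_t,\delta_t\rangle\le4\Pi$.

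On live steps use $|e_t|^2\le|e_t-y_t|^2+2\langle e_t,y_t\rangle$, and on probes use $|e_t|^2\le4$. Extending the sum of squares to all $t\le T$, we get
$$\sum_t|e_t|^2\le\sum_t|r_t|^2+20\Pi+2\sum_t\langle r_t,\psi_t\rangle+2\sum_t|\psi_t|^2+2\sum_t\langle e'_t,y_t\rangle.$$
By (14),
$$\mathbb E\,\mathrm{Reg}_T\le4(1+\log T)+\mathbb E\Big[C\sum_{s<T}m_s+2\sum_t\langle e'_t,y_t\rangle\Big]. \tag{15}$$

**Paying for the probes.** Set $e'_t=0$ after $T$. Let $\mathcal J_k$ be the family of dyadic blocks contained in epoch $k$, and write $e'(J)=\sum_{t\in J}e'_t$. Let $V_k$ be the energy of $e'$ in that epoch. Below, $k$ ranges over $2^k<T$. Expanding the square of each block sum gives
$$2\sum_t\langle e'_t,y_t\rangle=\sum_k\Big(2^{-k-1}V_k-\eta_k2^{-k}\sum_{J\in\mathcal J_k}|e'(J)|^2\Big). \tag{16}$$

If $s$ is not a power of two, then $I_s\in\mathcal J_{k(s)}$. If $s=2^k$, then $I_s$ consists of step 1 and epochs $0,\dots,k-1$, and its weight $2^{-k/2}$ is geometrically summable. Hence
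$$C\sum_{s<T}m_s\le C'+C'\sum_k2^{-k}\sum_{J\in\mathcal J_k}\sqrt{|J|}\,|e'(J)|,$$
where $C'$ depends only on $\kappa$. Apply
$$C'\sqrt{|J|}\,|e'(J)|\le\eta_k|e'(J)|^2+\frac{C'^2|J|}{4\eta_k}.$$
The quadratic terms cancel against (16). Since $\sum_{J\in\mathcal J_k}|J|=(k+1)2^k$, the remaining terms contribute $O((k+1)^2)$ in epoch $k$. So (15) becomes
$$\mathbb E\,\mathrm{Reg}_T\le C\log^3(2T)+\sum_k2^{-k-1}\mathbb EV_k.$$

The last sum is at most half the expected error energy, and that energy is at most $T+\mathbb E\,\mathrm{Reg}_T$. Thus $\mathbb E\sum_{t\le T}|e_t|^2\le CT$. The law does not depend on $T$, so $\mathbb EV_k\le C2^k$ for every $k$. The last sum is therefore $O(\log T)$, which proves the theorem. ∎
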